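# Lifelong Optimization with Short Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic lifelong optimization problem of Wu, Wang and Lu (2019), $K$ tasks arrive in turn over $T$ steps. One of $G$ representations beats the others by a gap $\Delta$ in every task, once each is paired with the best of its $H$ predictors. The known regret bounds charge for finding this representation in every task, and we ask how far the charge can be reduced. We measure it by the part of the regret that is due to wrong representations.

With full information, its worst-case value is $K\log H/(\Delta\sqrt\kappa)$ up to a factor $\mathcal O(\log^{3/2}(2\kappa))$, where $\kappa=\min\{1/\Delta,\,1+\log K/\log H\}$. This holds for small known $\Delta$, $\log H\ge C\log^3(2\kappa)$, and $K\log H/\Delta^2\le T\le H^{\sqrt K}/G$. In this range the known charge is optimal when $K$ is polynomial in $H$, and it never vanishes. For large $H$, we also construct tasks of length nearly $(\log H)/\Delta$, no number of which reveals which of two representations is better. With bandit feedback, large $H$ and bounded $G$, the known charge is optimal up to logarithmic factors until $K$ is exponential in $\min\{1/\Delta,\sqrt H\}$.

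## 1 Introduction

A learner that faces many related tasks should not have to start each of them from nothing. The hope behind lifelong learning is that whatever the tasks share can be learned once, from their pooled data, even if no single task supplies much data.

The shared part is usually modeled as a representation, on top of which each task has its own predictor. Baxter (2000) analyzed this model for tasks drawn from a common environment, and Alquier et al. (2017) gave regret bounds for tasks that arrive online. For bandits, Azizi et al. (2022) and Khodak et al. (2023) studied sequences of tasks whose best arms lie in a small set.

A more recent line of work asks how small the tasks may be. Aliakbarpour et al. (2024) showed that, for realizable linear classification, the number of examples per task need not grow with the desired accuracy. Alon et al. (2024) characterized when this happens for finite families of classes, again under realizability. Even and Massoulié (2025) studied linear representations with one example per task. For noisy problems without such structure, the guarantees of Aliakbarpour et al. (2024) use tasks that are long enough to evaluate a representation accurately on each task separately.

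The same feature appears in the lifelong optimization problem of Wu et al. (2019). In their stochastic setting, one representation is better than all others by $\Delta$ in every task. Their algorithms first identify it and then commit to it. The first phase costs about $(\log G+K\log H)/\Delta$ with full information, and $GH$ times as much with bandit feedback. Although all tasks agree on the answer, the cost of finding it grows linearly with the number of tasks. We know of no earlier lower bound for this cost.

In this work, we ask whether the linear growth is necessary, and at what rate. We isolate the *representation regret*, which charges the learner only for its choice of representation, as if the best predictor were supplied afterwards for free. The answer is governed by

$$\kappa=\min\left\{\frac1\Delta,\ 1+\frac{\log K}{\log H}\right\}.\tag{1}$$

In Section 3, we consider full information. For small $\Delta$ and $\log H\ge C\log^3(2\kappa)$, we prove the lower bound

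$$\Omega\left(\frac{K\log H}{\Delta\sqrt\kappa\,\log^{3/2}(2\kappa)}\right).$$

We match it, up to the factor $\log^{3/2}(2\kappa)$, when the parameters are known and $\log(GT)\le\sqrt K\log H$. Under these conditions, the term $K\log H/\Delta$ of Wu et al. is optimal up to a constant when $K$ is polynomial in $H$. For larger $K$, the cost per task falls slowly, and it stops falling at about $(\log H)/\sqrt\Delta$.

The same proofs show that the task length needed to identify the representation is $(\log H)/(\Delta^2\kappa)$, up to a factor $\mathcal O(\log^3(2\kappa))$. Below a length of about $(\log H)/\Delta$, two environments with different optimal representations can produce exactly the same distribution of data.

In Section 4, we consider bandit feedback. When $\log(4K)\le c\min\{1/\Delta,\sqrt H\}$, we prove a lower bound of $\Omega(KH/(\Delta\log^2(4K)))$. For bounded $G$, this matches the first-phase cost of Wu et al. up to logarithmic factors. For $\Delta\le1/8$ and $H\ge\Delta^{-3}$, we also show that the cost per task is $\Theta((\log H)/\Delta)$ as $K\to\infty$, with $T$ polynomial in $K$ and at least $K\log H/\Delta$.

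Let us describe where the techniques come from. The duality between indistinguishable priors and polynomials is familiar from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Here a learner does not need to estimate the gap. It only needs a statistic whose expectation has the right sign in every task, so approximation lower bounds do not suffice. We show that such an expectation must grow geometrically along a suitable sequence of tasks. This adapts the weight lower bound of Beigel (1994) for ODD-MAX-BIT, together with the use of Markov's inequality by Nisan and Szegedy (1994) and the second-moment method for sparse signals (Ingster and Suslina, 2003). With full information, this argument stalls once the best predictors stand out from the rest. Our main new ingredient is a tree of correlated predictors that lets it continue.

## 2 Preliminaries

We use the finite stochastic model of Wu et al. (2019). There are sets $\mathcal G$ and $\mathcal H$ of $G\ge2$ representations and $H\ge2$ predictors, and we call a pair $(g,h)$ an *arm*. An instance consists of $K$ tasks, whose lengths are fixed in advance and sum to $T$. The learner is told when a task begins.

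At step $s$ of task $k$, the learner picks an arm $(g_{k,s},h_{k,s})$. A loss function $\ell_{k,s}:\mathcal G\times\mathcal H\to[0,1]$ is then drawn independently from the distribution of task $k$. The learner sees the whole function in the full-information setting, and only its own loss in the bandit setting. Losses of different arms at the same step may be dependent.

Write $\mu_k(g,h)=\mathbb E[\ell_{k,s}(g,h)]$ and $\mu_k(g)=\min_h\mu_k(g,h)$. An instance has *gap* $\Delta$ if some $g^*$ satisfies

$$\mu_k(g)\ge\mu_k(g^*)+\Delta\qquad\text{for all }k\text{ and all }g\ne g^*.$$

We call it *strict* if, in each task, one arm of $g^*$ beats every other arm by at least $\Delta$. In a strict instance, the predictor gap $\Delta_*$ of Wu et al. is also at least $\Delta$.

The pseudo-regret is the sum of two nonnegative parts:

$$\mathbb E\sum_{k,s}\big(\mu_k(g_{k,s})-\mu_k(g^*)\big)+\mathbb E\sum_{k,s}\big(\mu_k(g_{k,s},h_{k,s})-\mu_k(g_{k,s})\big).$$

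The first is the *representation regret* $R_{\rm rep}$. An algorithm that commits correctly to $g^*$ incurs it only before committing. In Theorems 4.1 and 5.4 of Wu et al., which hold with high probability, that phase contributes

$$\mathcal O\left(\frac1\Delta\log\frac{G}{\Delta\delta}+\frac{K\log H}{\Delta}\right)\quad\text{and}\quad\mathcal O\left(\frac{GH\log(GH^K)}{\Delta}\right),\tag{2}$$

respectively, where $\delta$ is the confidence parameter.

An *environment* is a finitely supported distribution from which tasks are drawn independently. A length $L$ is *uninformative* if there are two environments with the following properties:

- they generate strict instances with different optimal representations;
- for every algorithm and any number of tasks of length $L$, they give the same distribution of feedback.

Our algorithms know $K$, $T$ and $\Delta$. Our lower bounds allow the learner to know these and the task lengths. Logarithms are natural, and $c,C$ denote positive absolute constants. We often use the reward $X_{k,s}=1-\ell_{k,s}$ in place of the loss. All proofs are in the appendix.

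## 3 Finite Full-Information Stochastic Setting

### 3.1 Upper bound

Wu et al. score a representation by its best empirical loss in each task. In a task of length $L$, this score can be biased by about $\sqrt{(\log H)/L}$, and averaging over tasks does not remove the bias. We instead use the familiar approximation of a maximum by a sum of high powers. Such a sum has an unbiased estimator, whose large variance can be averaged away.

**Algorithm.** Suppose first that $\kappa\ge100$, and set

$$N=\left\lceil\frac{1000\log H}{\Delta^2\kappa}\right\rceil,\qquad\eta=\frac{2\log(2H)}{\Delta N}.$$

Call the first $2N$ steps of a task its *head*, and any remaining steps its *tail*. Whenever a task $k$ completes all $2N$ head steps, do the following for each pair $g\neq g'$. Let $\hat\theta$ be the largest average reward among their $2H$ arms over the first $N$ steps, and compute

$$Y_k(g,g')=\sum_h\prod_{s=N+1}^{2N}\big(1+\eta(X_{k,s}(g,h)-\hat\theta)\big)-\sum_h\prod_{s=N+1}^{2N}\big(1+\eta(X_{k,s}(g',h)-\hat\theta)\big).$$

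Group the completed heads into $\lceil8\log(GT)\rceil$ batches of size $\lceil128H^{3+\kappa/10}\rceil$, and let $K_0$ be the product of these two numbers. Commit to a representation as soon as one of the following rules applies.

1. If $K_0$ heads are complete, choose the $g$ such that, for every $g'\ne g$, more than half of the batch sums of $Y_k(g,g')$ are positive. If there is none, choose arbitrarily.
2. If $\tilde T=\lceil2\log(2GH^{K_0}T)/\Delta^2\rceil$ tail steps have been seen, choose the $g$ with the least total loss on them, using its empirically best predictor in each tail.

Until then, make decisions with two copies of exponential weights. One runs on head steps with experts $\mathcal G\times\mathcal H^K$. The other runs on tail steps with experts $\mathcal G\times\mathcal H^{K_0}$. An expert specifies a representation and one predictor for each head or tail.

If $\kappa<100$, treat every step as a tail step, put $K_0=K$, and use only rule 2.

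The guarantee is proved in Appendix B.1.

**Theorem 3.1.** *Suppose $\log(GT)\le\sqrt K\log H$. On every instance with gap $\Delta$, the algorithm has*

$$R_{\rm rep}=\mathcal O\left(\frac{K\log H}{\Delta\sqrt\kappa}\right).$$

*If every task has at least $C\log H/(\Delta^2\kappa)$ steps, it commits to $g^*$ by the end of the last task with probability at least $1-1/T$.*

### 3.2 Lower bound

Our main result, proved in Appendix B.2, shows that both parts of Theorem 3.1 are nearly optimal.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that the following holds. Let $G\ge2$, $K\ge1$, $\Delta\le c$ and $\log H\ge C\log^3(2\kappa)$. There is a length*

$$L=\Theta\left(\frac{\log H}{\Delta^2\kappa\log^3(2\kappa)}\right)$$

*with these properties in the full-information setting.*

1. *Every algorithm has, on some strict instance with $K$ tasks of length $L$,*
$$R_{\rm rep}=\Omega\left(\frac{K\log H}{\Delta\sqrt\kappa\,\log^{3/2}(2\kappa)}\right).$$
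2. *Every rule that guesses $g^*$ after the last task errs with probability at least $3/8$ on some such instance.*
3. *If $\kappa=1/\Delta$, then $L$ is uninformative.*

To see the idea, suppose a bounded statistic has an expectation whose sign tells which of two representations is better. Take a task in which many arms of both representations are tied for the best mean. Raising any one arm of the representation that the statistic disfavors must reverse the sign. Such a change is hard to detect, and this forces the expectation to be far larger in magnitude on some task where several arms are raised. If we can repeat the argument often enough, we contradict boundedness.

The obstacle is that the raised arms pull away from the others, after which a new leader can no longer be hidden. We must therefore bring a fresh group of arms up to the lead without losing the magnitude already gained. We do so by continuing the expectation to complex parameters and applying the maximum principle. The correlations between groups come from the classical polynomial $\sum_{l\le M}z^l/l$. On the unit circle, its real part reaches about $\log M$ while its imaginary part stays bounded. This lets us return to real parameters with very little overshoot.

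**Remark.** Extending the last task cannot reduce $R_{\rm rep}$, so part 1 holds for every horizon $T\ge KL$, and in particular for $T\ge K\log H/\Delta^2$. The hard instances may have $\Delta_*$ of order $\Delta$. They do not exclude better bounds under an additional promise that $\Delta_*$ is much larger than $\Delta$. We do not know whether the powers of $\log(2\kappa)$ are needed.

## 4 Bandit Setting

### 4.1 Moderately many tasks

With bandit feedback, one task of length $\mathcal O(GH\log(GH)/\Delta^2)$ identifies $g^*$ by uniform sampling. One might hope that $K$ tasks, each $K$ times shorter, would do as well. For bounded $G$, the next theorem shows that pooling saves only logarithmic factors in the stated range. It also shows that the second bound in Eq. (2) then has the right dependence on $K$, $H$ and $\Delta$, up to such factors. The proof is in Appendix C.1.

**Theorem 4.1.** *Let $G\ge2$ and $n=\lceil\log(4K)\rceil\le\min\{1/(8\Delta),\sqrt H/400\}$. Put $L=\lfloor H/(10^7\Delta^2n^3)\rfloor$. Every bandit algorithm has*

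$$R_{\rm rep}=\Omega\left(\frac{KH}{\Delta\log^2(4K)}\right)$$

*on some strict instance with $K$ tasks of length $L$. Every bandit algorithm that guesses $g^*$ after the last task errs with probability at least $3/8$ on some such instance.*

### 4.2 Arbitrarily many tasks

When $K$ is enormous, the learner can spend a whole short task on one random arm and wait for the rare tasks in which that arm is the best.

**Algorithm.** Let the head of a task be its first $L_0=\lceil\log(2H)/\Delta\rceil$ steps. In each head, play one uniformly random arm throughout. If all $L_0$ steps are completed, add the product of the rewards to the score of that arm's representation. In each tail, cycle through all arms. Commit as soon as one of the following rules applies.

1. If $K_0=\lceil8(GH)^2\Delta^{-2L_0}\log(GT)\rceil$ heads are complete, choose the representation with the largest score.
2. If a single tail has sampled every arm $N=\lceil2\log(2GHT)/\Delta^2\rceil$ times, choose the representation of its empirically best arm.

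**Theorem 4.2.** *On every instance with gap $\Delta$, this algorithm commits to a wrong representation with probability at most $1/T$, and*

$$R_{\rm rep}\le K\left\lceil\frac{\log(2H)}{\Delta}\right\rceil+C_{G,H,\Delta}\log^2(2T),$$

*where $C_{G,H,\Delta}$ depends only on $G$, $H$ and $\Delta$.*

For large $H$, both the head length and the cost per task are optimal up to constant factors.

**Theorem 4.3.** *Let $G\ge2$, $\Delta\le1/8$ and $H\ge\Delta^{-3}$. With bandit feedback, the length $L=\lfloor(\log H)/(30\Delta)\rfloor$ is uninformative. For every $K$, every bandit algorithm has $R_{\rm rep}\ge KL/64$ on some strict instance with $K$ tasks of length $L$.*

These two theorems are proved in Appendices C.2 and C.3.

## References

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. (2024). Metalearning with very few samples per task. In *Conference on Learning Theory*. arXiv:2312.13978.

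Alon, Y., Hanneke, S., Moran, S., and Shalit, U. (2024). On the ERM principle in meta-learning. arXiv:2411.17898.

Alquier, P., Mai, T. T., and Pontil, M. (2017). Regret bounds for lifelong learning. In *AISTATS*.

Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

Baxter, J. (2000). A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12:149–198.

Beigel, R. (1994). Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

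Even, M. and Massoulié, L. (2025). Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Khodak, M., Osadchiy, I., Harris, K., Balcan, M.-F., Levy, K. Y., Meir, R., and Wu, Z. S. (2023). Meta-learning adversarial bandit algorithms. arXiv:2307.02295.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rivlin, T. J. (1990). *Chebyshev Polynomials*. Wiley, second edition.

Wu, Y.-S., Wang, P.-A., and Lu, C.-J. (2019). Lifelong optimization with low regret. In *AISTATS*, PMLR 89.

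Zygmund, A. (2002). *Trigonometric Series*. Cambridge University Press, third edition.

## A Tools for the Lower Bounds

We use the following classical facts.

- If a real polynomial $f$ of degree at most $N$ satisfies $|f|\le1$ on $[0,a]$, then $|f'(0)|\le2N^2/a$ (Markov's inequality). If $a\le1$, then also $|f(1)|\le(4/a-2)^N$ (Chebyshev's growth bound). See Rivlin (1990).
- For all $M$ and real $t$, $|\sum_{l=1}^M\sin(lt)/l|\le2$ (Zygmund, 2002).
- Suppose a subharmonic function on a bounded plane domain is bounded above and has upper limit at most $0$ at all but finitely many boundary points. Then it is at most $0$ (Ransford, 1995).

### A.1 Reduction to a single task

Name two representations $+$ and $-$, and give all others reward $0$ at all times. A *task* now means a distribution of binary rewards for the remaining $2H$ arms. For $b\in\{+,-\}$, let $\mathcal C_b$ be the compact set of tasks in which some arm of $b$ has mean reward at least $\Delta$ above every other arm.

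Fix a length $L$ and a feedback model. A *test* is a randomized procedure that interacts with one task for at most $L$ steps and outputs a number in $[-1,1]$. We identify it with its expected output $p(P)$ on the task $P$. For an environment $W$, write $p(W)=\mathbb E_{P\sim W}\,p(P)$.

Fix environments $W_b$ supported on $\mathcal C_b$. Call a test *admissible with advantage* $\omega\ge0$ if

$$p(W_+)-p(W_-)=\omega,\qquad p\ge-\omega/2\ \text{ on }\mathcal C_+,\qquad p\le\omega/2\ \text{ on }\mathcal C_-.$$

Let $\omega^*$ be the supremum of these advantages.

**Lemma A.1.** *Suppose that:*

- *the two representations differ by at least $\gamma$ in every task of $W_+$ and $W_-$;*
- *$|p(W_+)-p(W_-)|\le1/2$ for every test;*
- *$\omega^*\le1/(4K)$.*

*Then, on strict instances with $K$ tasks of length $L$, every algorithm has worst-case representation regret at least $KL\gamma/8$ and worst-case guessing error at least $3/8$. If $\omega^*=0$, then $L$ is uninformative.*

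*Proof.* Consider $\Pi_b=\frac12(W_b+\nu_b)$, where $\nu_b$ ranges over environments on $\mathcal C_b$. Every test is a mixture of the finitely many deterministic tests $p_j$ with outputs $\pm1$. The vectors $(p_j(\Pi_+)-p_j(\Pi_-))_j$ form a compact convex set. The minimax theorem therefore gives

$$V:=\min_{\nu_+,\nu_-}\max_p\big(p(\Pi_+)-p(\Pi_-)\big)=\max_p\min_{\nu_+,\nu_-}\big(p(\Pi_+)-p(\Pi_-)\big)\ge0.$$

Let $p_0$ attain the last maximum. Put $\omega_0=p_0(W_+)-p_0(W_-)$, $a_+=\min_{\mathcal C_+}p_0$ and $a_-=\max_{\mathcal C_-}p_0$. Then $\omega_0+a_+-a_-=2V$ and $a_+-a_-\le\omega_0$. Hence $\omega_0\ge V$ and $a_+-a_-\ge-\omega_0$. It follows that

$$\tfrac12\big(p_0-\tfrac12(a_++a_-)\big)$$

is admissible with advantage $\omega_0/2$. Thus $V\le2\omega^*$.

Fix minimizing $\nu_\pm$. Choose $b$ uniformly, and draw all tasks independently from $\Pi_b$. Changing the environment of one task from $\Pi_+$ to $\Pi_-$ changes the probability of any event in the learner's history by at most $V/2\le\omega^*$, because a test can simulate the learner and all other tasks. Changing the tasks one at a time, the two histories are within total variation distance $K\omega^*\le1/4$. This gives the guessing bound and the statement for $\omega^*=0$.

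With probability $1/2$, task $k$ comes from the component $W_b$. Conditional on this event, the laws of $g_{k,s}$ under the two signs are within distance $1/4+1/4$. So $g_{k,s}\ne b$ with conditional probability at least $1/4$, and such a choice costs at least $\gamma$. Summing over $k$ and $s$ gives $KL\gamma/8$ on average, and hence on some fixed instance. ∎

### A.2 Growth of a test

Suppose $m$ arms of a task can each be modified, and let $P_S$ be the task in which those in $S$ are modified. For a test $p$, put

$$q(S)=p(P_S),\qquad Q(z)=\sum_Sz^{|S|}(1-z)^{m-|S|}q(S).$$

Then $|Q|\le\max_S|q(S)|$ on $[0,1]$, and

$$Q'(0)=\sum_a\big(q(\{a\})-q(\emptyset)\big).\tag{3}$$

Suppose $p$ is admissible with advantage $\omega\le|q(\emptyset)|$. Suppose also that every $P_{\{a\}}$ lies in $\mathcal C_b$, where $b$ is opposite to the sign of $q(\emptyset)$. Then every term in Eq. (3) has sign $b$ and magnitude at least $|q(\emptyset)|/2$, so

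$$|Q'(0)|\ge m|q(\emptyset)|/2.\tag{4}$$

**Lemma A.2.** *Let $B\ge1$ and $1/m\le r\le1$. If $|Q(z)|\le e^B$ for complex $|z|\le r$, and $|Q'(0)|\ge me^{-B}/2$, then*

$$\max_S|q(S)|\ge\frac{r|Q'(0)|}{4000B^2}.$$

*Proof.* Let $N=\lceil20B\rceil\le21B$. By Cauchy's estimates, the Taylor polynomial of $Q$ of degree $N$ is within $e^B2^{-N}$ of $Q$ on $[0,r/2]$. Markov's inequality gives

$$\max_S|q(S)|\ge\frac{r|Q'(0)|}{4N^2}-e^B2^{-N}.$$

Since $r|Q'(0)|\ge e^{-B}/2$ and $2^N\ge16N^2e^{2B}$, the second term is at most half of the first. Finally, $8N^2\le4000B^2$. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

The task lengths determine which rule applies and when. We first show that either rule errs with probability at most $1/T$.

For rule 1, put $\lambda=\eta N\le4\log H/\Delta$. Since $\kappa\le1/\Delta$, we have $\eta\le1/2$. Also $4\lambda^2/N\le(\kappa/10)\log H$.

Fix a completed head and $g\ne g^*$, and write $Y=Y_k(g^*,g)$. Let $x^*$ be the best mean reward in the task, and put $\xi=x^*-\hat\theta$. All factors in the definition of $Y$ are positive, and $H(1-\eta\Delta/2)^N\le1/2$. Hence

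$$\mathbb E[Y\mid\hat\theta]\ge(1+\eta\xi)^N-H(1+\eta\xi-\eta\Delta)^N\ge\tfrac12(1+\eta\xi)^N\ge\tfrac12e^{\lambda\xi-\lambda^2/N}.$$

The sub-Gaussian maximal inequality gives $\mathbb E\xi\ge-\sqrt{\log(2H)/(2N)}$. Thus $\lambda\mathbb E\xi\ge-\lambda^2/(4N)-\frac12\log(2H)$, and Jensen's inequality yields

$$\mathbb EY\ge\tfrac12(2H)^{-1/2}e^{-5\lambda^2/(4N)}.$$

Each of the $2H$ products has conditional second moment at most $(1+2\eta\xi+\eta^2)^N\le e^{2\lambda\xi+\lambda^2/N}$. Since $\hat\theta$ is at least the empirical mean of the best arm, Hoeffding's lemma gives $\mathbb Ee^{2\lambda\xi}\le e^{\lambda^2/(2N)}$. Therefore

$$\mathbb EY^2\le4H^2e^{3\lambda^2/(2N)}.$$

The ratio of this bound to the square of the lower bound on $\mathbb EY$ is at most $32H^{3+\kappa/10}$. By Chebyshev's inequality, each batch sum is positive with probability at least $3/4$. Hoeffding's inequality over the batches, and a union bound over $g$, bound the error of rule 1 by $1/T$.

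For rule 2, the tail steps lie in at most $K_0$ tasks. With probability at least $1-1/T$, Hoeffding's inequality puts the average loss of each of the $GH^{K_0}$ experts at distance less than $\Delta/2$ from its mean. Rule 2 then selects $g^*$.

The steps after commitment thus contribute at most $1$ to $R_{\rm rep}$. Exponential weights with $E$ experts, tuned for at most $T'$ steps, has expected regret $\mathcal O(\sqrt{T'\log E})$ (Cesa-Bianchi and Lugosi, 2006). This also bounds the representation regret on those steps. Using $\log(GT)\le\sqrt K\log H$, the heads and tails contribute

$$\mathcal O\left(\sqrt{KN\log(GH^K)}\right)=\mathcal O\left(\frac{K\log H}{\Delta\sqrt\kappa}\right)\quad\text{and}\quad\mathcal O\left(\frac{(K_0+\sqrt K)\log H}{\Delta}\right),$$

respectively. This proves the bound if $\kappa<100$. If $\kappa\ge100$, then $K\ge H^{\kappa-1}$ gives

$$K_0\le1300H^{4+\kappa/10}\sqrt K\le1300K^{3/4}\le K/\sqrt\kappa,$$

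and the bound follows again.

For the last assertion, take $C$ large enough. If $\kappa\ge100$, all $K\ge K_0$ heads are complete. Otherwise there are at least $\tilde T$ tail steps. ∎

### B.2 Proof of Theorem 3.2

**Parameters.** Let $n=2^{D-1}$ be the largest power of two not exceeding $\min\{40\kappa,1/(45\Delta)\}$. Then $n=\Theta(\kappa)$ and $D=\Theta(\log(2\kappa))$. Set

$$m=\lceil\sqrt H\rceil,\quad\alpha=\tfrac1{10}\log m,\quad B=n\alpha,\quad\lambda=100D^{3/2}\sqrt B,\quad M=\lceil e^{80D^2}\rceil,$$

$$\sigma=\frac\alpha\lambda,\qquad\bar\sigma=\tfrac12\sqrt{\log m},\qquad L=\left\lfloor\Big(\frac{\sigma}{10\Delta}\Big)^2\right\rfloor=\left\lfloor\frac{\alpha}{10^6\Delta^2nD^3}\right\rfloor.$$

If the constant $C$ in the theorem is large enough, then

$$m(M^2+1)^D\le H,\qquad B\ge1,\qquad m^{1/4}\ge8000B^2e^{2\alpha}.\tag{5}$$

If $c$ is small enough, then

$$2\sigma\le\bar\sigma\le\sqrt L,\qquad(2n+1)\sigma\le\sqrt L.\tag{6}$$

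Indeed, $\sigma\le\sqrt\alpha/100$ and $\bar\sigma^2=2.5\alpha$, while $\Delta^2nD^3=\mathcal O(\Delta\log^3(1/\Delta))$ is small. The last inequality follows from $\sqrt L\ge\sigma/(15\Delta)\ge3n\sigma$.

**The tasks.** Let $\Sigma=\sum_{l=1}^M1/l$. Define unit vectors in $\mathbb R^{2M}$ by

$$u(\vartheta)=\left(\frac{(\cos l\vartheta,\ \sin l\vartheta)}{\sqrt{l\Sigma}}\right)_{l\le M},\qquad\tilde u(\vartheta)=\left(\frac{(\sin l\vartheta,\ -\cos l\vartheta)}{\sqrt{l\Sigma}}\right)_{l\le M}.$$

Put $u_j=u(2\pi j/M^2)$ for $1\le j\le M^2$. Add one dimension, and let $u_0$ be its unit vector.

Take a complete tree of depth $D$ whose internal nodes have children $0,1,\dots,M^2$. Place $m$ arms of each sign at every leaf, which is possible by Eq. (5). Unused arms have reward $0$.

A parameter vector $v$ has a block $v_w\in\mathbb R^{2M+1}$ for every internal node $w$, and a coordinate $v_a$ for every placed arm $a$. Define *heights*, which are linear in $v$, as follows.

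- The root has height $0$.
- Child $j$ of $w$ has the height of $w$ plus $\langle u_j,v_w\rangle/\sqrt{2D}$.
- An arm $a$ has the height of its leaf plus $v_a/\sqrt2$.

Let $\operatorname{top}(v)$ be the largest height of an arm. The height of each arm is a linear functional of norm one.

At each step of the task $P_v$, draw $Z\sim\mathcal N(v/\sqrt L,I)$. Give an arm reward $1$ if its height at $Z$ is nonnegative, and $0$ otherwise. An arm of height $y$ at $v$ has mean reward $\Phi(y/\sqrt L)$, where $\Phi$ is the standard normal distribution function.

We treat together the family $P_v$ and, for any fixed task $\tilde P$, the family $(1-\Delta)P_v+\Delta\tilde P$. Both have the following property:

> (∗) If $0\le y\le\sqrt L-\sigma$, one arm of sign $b$ has height $y+\sigma$, and all other arms have height at most $y$, then the task lies in $\mathcal C_b$.

To check this, note that $\Phi'\ge0.24$ on $[0,1]$ and $\sigma\ge10\Delta\sqrt L$. The lead under $P_v$ is therefore at least $2.4\Delta$. Under the mixture it is at least $2.4\Delta(1-\Delta)-\Delta\ge\Delta$.

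Fix one of these families and a test, and write $p(v)$ for the test's expected output. The sum of the $L$ Gaussian draws, divided by $\sqrt L$, is sufficient for $v$ and has law $\mathcal N(v,I)$. So $p$ is the convolution of the standard Gaussian density with a function bounded by $1$. It extends to an entire function satisfying

$$|p(v+iv')|\le e^{\|v'\|^2/2}\qquad(v,v'\text{ real}).\tag{7}$$

Next, fix a leaf and a sign. Modify any of the corresponding $m$ arms by changing its own coordinate, so that its height moves by a prescribed amount of magnitude at most $\bar\sigma$. The likelihood ratios $\Lambda_a$ of these modifications are independent, with $\mathbb E\Lambda_a=1$ and $\mathbb E\Lambda_a^2\le e^{2\bar\sigma^2}=\sqrt m$. By Cauchy–Schwarz, the polynomial of Appendix A.2 satisfies

$$|Q(z)|\le\mathbb E\prod_a|1+z(\Lambda_a-1)|\le(1+|z|^2\sqrt m)^{m/2}\le e^{1/2}\qquad(|z|\le m^{-3/4}).\tag{8}$$

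For the next three lemmas, suppose that the test is admissible with advantage $\omega$, and put

$$U(v)=\log\frac{|p(v)|}{\max\{\omega,e^{-B}\}}.$$

At all real points, $U\le B$.

**Lemma B.1.** *Suppose $U(v)\ge0$ and $\max\{0,\operatorname{top}(v)\}\le y\le\sqrt L-\sigma$. Suppose all arms at a given leaf have height at least $y+\sigma-\bar\sigma$. Then raising some nonempty set of them to height $y+\sigma$ increases $U$ by at least $2\alpha$.*

*Proof.* Use the arms whose sign is opposite to that of $p(v)$. By (∗) and Eq. (4), $|Q'(0)|\ge m|p(v)|/2$. Lemma A.2, with Eqs. (8) and (5), gives a set $S$ with

$$|q(S)|\ge\frac{m^{1/4}}{8000B^2}|p(v)|\ge e^{2\alpha}|p(v)|.$$

This set cannot be empty. ∎

The next lemma brings a fresh subtree up to the lead at a small cost in $U$.

**Lemma B.2.** *Let $w$ be an internal node with $v_w=0$. Suppose $A\ge\sigma$ and $U(v)\ge\lambda A/2$. There is a real $v'$, differing from $v$ only in the block of $w$, such that child $0$ keeps its height, the highest of the other children rises by some $A'\ge A$, and*

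$$U(v')\ge U(v)+\lambda(A'-A)-\frac{\lambda A}{2D}.$$

*Proof.* Put $\varepsilon=2/\Sigma\le1/(40D^2)$. With $t=\vartheta-2\pi j/M^2$,

$$\langle u_j,u(\vartheta)\rangle=\frac1\Sigma\sum_{l\le M}\frac{\cos lt}{l},\qquad\langle u_j,\tilde u(\vartheta)\rangle=\frac1\Sigma\sum_{l\le M}\frac{\sin lt}{l}.$$

The first quantity is at most $1$, and the second has magnitude at most $\varepsilon$.

For the grid angles adjacent to $\vartheta$ on either side, we may take $|t|\le2\pi/M^2$. Then all the cosines are at least $1-2\pi^2/M^2\ge1/(1+\varepsilon)$, and all the sines have the sign of $t$. Given a real $\tau$, choose the side on which $\tau t\ge0$. We obtain

$$\frac1{1+\varepsilon}\le\max_{j\ge1}\langle u_j,u(\vartheta)+\tau\tilde u(\vartheta)\rangle\le1+\varepsilon|\tau|.\tag{9}$$

Let $\beta=(1+\varepsilon)A\sqrt{2D}$. For complex $\tau$, let $v(\tau)$ be $v$ with the block of $w$ replaced by $\beta(u(\vartheta)+\tau\tilde u(\vartheta))$. With $\zeta=e^{i\vartheta}$,

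$$u(\vartheta)+i\tilde u(\vartheta)=\left(\frac{\zeta^l(1,-i)}{\sqrt{l\Sigma}}\right)_{l\le M}.$$

This is a polynomial in $\zeta$ that vanishes at $0$. By the maximum modulus principle, we can fix $\vartheta$ so that $|p(v(i))|\ge|p(v)|$. The function

$$F(\tau)=U(v(\tau))-U(v)$$

is then subharmonic, with $F(i)\ge0$.

For real $\tau$, child $0$ keeps its height, and Eq. (9) gives $A\le A'\le A+\varepsilon A(1+2|\tau|)$. Suppose no real $\tau$ satisfies the lemma. Then on the real line

$$F(\tau)\le\lambda A\left(\varepsilon+2\varepsilon|\tau|-\frac1{2D}\right).\tag{10}$$

Put $\rho=\sqrt B/\beta$. Since $\sigma\le A\le2B/\lambda$,

$$1<\frac{100D}{4\sqrt2}\le\rho\le\frac{\sqrt B}{\sigma}=100D^{3/2}n\le e^{5D}.$$

On the upper half-disc of radius $\rho$, Eq. (7) and $U(v)\ge0$ give $F\le3B/2$. Consider the two harmonic functions

$$\psi_1(\tau)=\operatorname{Re}\tau-\frac2\pi\operatorname{Im}\Big(\tau\log\frac\tau\rho\Big),\qquad\psi_2(\tau)=\frac2\pi\arg\frac{\rho+\tau}{\rho-\tau}.$$

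On the diameter, $\psi_1=|\tau|$ and $\psi_2=0$. On the arc, $\psi_1=(1-\frac2\pi\arg\tau)\operatorname{Re}\tau\ge0$ and $\psi_2=1$. By Eq. (10) and $\lambda A\le2B$, the inequality

$$F\le\lambda A\left(\varepsilon+2\varepsilon\psi_1-\frac1{2D}\right)+3B\psi_2$$

holds on the boundary away from the two corners. It therefore holds inside.

Now $\psi_1(i)=\frac2\pi\log\rho\le5D$ and $\psi_2(i)\le2/\rho$. Moreover,

$$\frac{6B}{\rho}=6\beta\sqrt B\le17A\sqrt{DB}=0.17\,\frac{\lambda A}{D}.$$

Consequently $F(i)\le(\lambda A/D)(\frac{11}{40}-\frac12+0.17)<0$, a contradiction. ∎

Call a node *ready at $v$* if all blocks and arm coordinates in its subtree are zero, its height equals $\operatorname{top}(v)$, and

$$U(v)\ge\tfrac\lambda2\operatorname{top}(v)\ge0.$$

Put $\lambda_d=\lambda(1-\frac d{2D})$, which is at least $\lambda/2$ for $d\le D$.

**Lemma B.3.** *Suppose a node at distance $d\le D-1$ above the leaves is ready at $v$. Then there is a real $v'$, differing from $v$ only in that node's subtree, such that $A=\operatorname{top}(v')-\operatorname{top}(v)\ge\sigma$ and*

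$$U(v')\ge U(v)+2^d\alpha+\lambda_dA.$$

*In particular, no child of the root is ready at any $v$.*

*Proof.* For $d=0$, readiness gives $0\le\operatorname{top}(v)\le2B/\lambda=2n\sigma$. By Eq. (6), Lemma B.1 applies with $y=\operatorname{top}(v)$. It gives $A=\sigma$ and a gain of $2\alpha=\alpha+\lambda\sigma$.

Now let $w$ be ready at distance $d+1$. Its child $0$ is ready too. By induction we obtain $v_1$, whose top is higher by some $A_1\ge\sigma$, with

$$U(v_1)\ge U(v)+2^d\alpha+\lambda_dA_1\ge\lambda A_1/2.$$

Apply Lemma B.2 at $w$ with $A=A_1$, obtaining $v_2$ and $A'\ge A_1$. Then

$$U(v_2)\ge U(v)+2^d\alpha+\lambda_{d+1}A_1+\lambda(A'-A_1)\ge U(v)+2^d\alpha+\lambda_{d+1}A'.$$

The highest child $j\ge1$ has an untouched subtree, and its height is $\operatorname{top}(v)+A'=\operatorname{top}(v_2)$. Since $\lambda_{d+1}\ge\lambda/2$, this child is ready at $v_2$. Applying the induction hypothesis to it raises the top by a further $A_2$, and raises $U$ by at least $2^d\alpha+\lambda_dA_2$. The claim follows with $A=A'+A_2$.

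A ready child of the root would give $U(v')>2^{D-1}\alpha=B$, which is impossible. ∎

**The environments $W_\pm$.** Let $J=\lfloor\bar\sigma/(2\sigma)\rfloor\ge1$, so that $\bar\sigma/4\le J\sigma\le\bar\sigma/2$. Consider the leaf reached by always taking child $0$. To draw from $W_b$, start from $v=0$, raise one uniformly random arm of sign $b$ at this leaf to height $J\sigma$, and use the task $P_v$.

By (∗), this task lies in $\mathcal C_b$. Its two representations differ by at least

$$\gamma=0.06\,\bar\sigma/\sqrt L.$$

For every test, Eqs. (3) and (8) and Cauchy's estimate give $|p(W_b)-p(P_0)|\le e^{1/2}m^{-1/4}\le1/4$. To apply Lemma A.1, it remains to bound $\omega^*$.

**Every admissible test has $\omega<e^{-B}$.** Suppose $\omega\ge e^{-B}$, and use the family $P_v$. For some sign $b$, we have $|p(W_b)-p(P_0)|\ge\omega/2$. By Eq. (3), the corresponding polynomial has $|Q'(0)|\ge m\omega/2$. Lemma A.2 then gives a point with $U\ge0$, obtained by raising a set of arms at our leaf to height $J\sigma$.

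Apply Lemma B.1 at the same leaf with $y=J\sigma,(J+1)\sigma,\dots,(2J-1)\sigma$. This is allowed because all heights stay in $[0,2J\sigma]$ and $2J\sigma\le\bar\sigma\le\sqrt L$. We reach a point with top $A=2J\sigma$ and $U\ge2J\alpha=\lambda A$.

Now apply Lemma B.2 at the root. It puts an untouched child at the top height $A'$, with $U\ge\lambda A'-\lambda A/(2D)\ge\lambda A'/2$. This child is ready, contradicting Lemma B.3.

If $40\kappa\le1/(45\Delta)$, then $\kappa=1+\log K/\log H$ and $n\ge20\kappa$. In this case $B\ge\log(KH)\ge\log(4K)$, so $\omega^*\le1/(4K)$.

**If $40\kappa>1/(45\Delta)$, then $\omega^*=0$.** Here $n\ge1/(90\Delta)$. Hence $L\le B/(100D^3)$ and $\log(22/\Delta)\le8D$, which give

$$(\Delta/22)^L\ge e^{-B}.\tag{11}$$

Suppose an admissible test has $\omega>0$. With full information, we may write $p(P)=\mathbb E_{P^{\otimes L}}\phi$ for a symmetric function $\phi$ of the $L$ reward vectors. Rescale so that $\max|\phi|=1$. The test remains admissible, so its advantage is below $e^{-B}$.

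For reward vectors $X_1,\dots,X_L$, let $\hat P_S$ be the empirical distribution of $(X_s)_{s\in S}$. Inclusion–exclusion gives the polarization identity

$$L!\,\phi(X_1,\dots,X_L)=\sum_{\emptyset\ne S\subseteq\{1,\dots,L\}}(-1)^{L-|S|}|S|^Lp(\hat P_S).$$

Some task $P'$ therefore has $|p(P')|\ge L!/(2L)^L\ge(2e)^{-L}$.

The function $t\mapsto p((1-t)P_0+tP')$ is a polynomial of degree at most $L$. By Chebyshev's growth bound, its magnitude is at least $(\Delta/(8e))^L\ge(\Delta/22)^L$ at some $t\in[0,\Delta]$. The task at this $t$ has the form $(1-\Delta)P_0+\Delta\tilde P$.

Use the family $(1-\Delta)P_v+\Delta\tilde P$. By Eq. (11), $U(0)\ge0$, so child $0$ of the root is ready at $v=0$. This again contradicts Lemma B.3.

In both cases Lemma A.1 applies. It gives part 2, and it gives

$$R_{\rm rep}\ge KL\gamma/8=\Omega\big(K\sqrt{L\log H}\big),$$

which is part 1. If $\kappa=1/\Delta$, we are in the second case, which proves part 3. ∎

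## C Proofs in Section 4

In both lower bounds, we evaluate tests on tasks with independent Bernoulli rewards, and we write $p(x)$ for the expected output when the vector of means is $x$. In $W_b$, all means are $1/2$, except that one uniformly random arm of $b$ has mean $1/2+\gamma$.

We apply Appendix A.2 with $m=H$, modifying arms of one sign by setting their means to a common value $\theta$. At $x\equiv1/2$ and $\theta=1/2+\gamma$, Eq. (3) becomes

$$Q'(0)=H\big(p(W_b)-p(x)\big).\tag{12}$$

If $p$ has advantage $\omega$, this has magnitude at least $H\omega/2$ for one of the two signs.

### C.1 Proof of Theorem 4.1

The assumptions give $L\ge1$. Put $\gamma=n\Delta$ and $\beta=2n\Delta\le1/4$. We first show that, if $\theta$ and all means lie in $[1/2,1/2+\beta]$, then

$$|Q(z)|\le\exp(54|z|\beta^2L)\le\exp\left(\frac{|z|H}{46000\,n}\right)\qquad(|z|\le1).\tag{13}$$

Let $\Lambda_a$ be the likelihood ratio, of mean $\theta$ against mean $x_a$, of the rewards seen so far from arm $a$. By a change of measure, $|Q(z)|\le\mathbb E_x\prod_a|1+z(\Lambda_a-1)|$, with the ratios evaluated at the end of the test.

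For $t>-1$, let $\psi(t)=t-\log(1+t)$. This is at least $t^2/2$ for $t\le0$, and at least $t^2/(2+2t)$ for $t\ge0$. Thus

$$5\psi(t)\ge\min\{t^2/2,\,2|t|\}\ge|t|-1/2.$$

Every complex $\zeta$ satisfies $|1+\zeta|\le1+\operatorname{Re}\zeta+\min\{|\zeta|^2/2,2|\zeta|\}$. Hence, for $|z|\le1$,

$$\Psi(\Lambda):=1+(\Lambda-1)\operatorname{Re}z+5|z|\psi(\Lambda-1)\ge\max\{|1+z(\Lambda-1)|,\ 1/2\}.$$

A pull of arm $a$ leaves the conditional expectation of $\Lambda_a$ unchanged. It increases that of $-\log\Lambda_a$ by the Kullback–Leibler divergence between the two Bernoulli laws, which is at most $(x_a-\theta)^2/(\theta(1-\theta))\le16\beta^2/3$. Since $\Psi\ge1/2$, each step multiplies the conditional expectation of $\prod_a\Psi(\Lambda_a)$ by at most $1+54|z|\beta^2$. The product starts at $1$, which proves Eq. (13).

Cauchy's estimate on the circle $|z|=40/H$ gives $|Q'(0)|\le H/4$. By Eq. (12), $|p(W_+)-p(W_-)|\le1/2$ for every test.

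Suppose an admissible test has $\omega\ge e^{-n}$. By Eq. (13), Lemma A.2 applies with $B=n$ and $r=30000n^2/H\le1$. Whenever $|Q'(0)|\ge Hy/2$ with $y\ge e^{-n}$, it yields a modified task with $|p|\ge3y$.

Starting from Eq. (12), we obtain $|p(x)|\ge3\omega$ with all means in $[1/2,1/2+n\Delta]$. For $j=1,\dots,n$, take $\theta=1/2+(n+j)\Delta$ and modify arms whose sign is opposite to that of the current $p(x)$. Any single modification creates a lead of at least $\Delta$. So Eq. (4) applies, and we can triple $|p(x)|$. We end with $|p(x)|\ge3^{n+1}e^{-n}>1$, which is impossible.

Thus $\omega^*\le e^{-n}\le1/(4K)$. Lemma A.1 gives the guessing bound and $R_{\rm rep}\ge KLn\Delta/8=\Omega(KH/(\Delta n^2))$. ∎

### C.2 Proof of Theorem 4.2

Consider a completed head whose best mean reward is $x^*$, and note that $x^*\ge\Delta$. For $g\ne g^*$, the expected score increment of $g^*$ exceeds that of $g$ by at least

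$$\frac{(x^*)^{L_0}-H(x^*-\Delta)^{L_0}}{GH}\ge\frac{(x^*)^{L_0}\big(1-H(1-\Delta)^{L_0}\big)}{GH}\ge\frac{\Delta^{L_0}}{2GH}.$$

The differences of the increments are independent across heads and lie in $[-1,1]$. By Hoeffding's inequality and a union bound, rule 1 errs with probability at most $1/T$.

Rule 2 errs only if some empirical mean is off by at least $\Delta/2$. This has probability at most $2GHe^{-N\Delta^2/2}\le1/T$. The task lengths determine which rule applies, so the overall error probability is at most $1/T$.

Before commitment there are at most $KL_0$ head steps and $K_0GHN$ tail steps. Hence $R_{\rm rep}\le KL_0+K_0GHN+1$. ∎

### C.3 Proof of Theorem 4.3

The assumptions give $H\ge512$ and $L\ge1$. Take $\gamma=1/8$.

A bandit test observes at most $L$ Bernoulli rewards, so $p(x)$ is a polynomial of total degree at most $L$. Each of its monomials involves at most $L$ arms, so $Q$ also has degree at most $L$. Markov's inequality gives

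$$|Q'(0)|\le2L^2\max_S|q(S)|.\tag{14}$$

Put $\Gamma=H/(4L^2)$. Since $\Delta^{-2}\le H^{2/3}$ and $\log^2H\le78H^{1/12}$, we have $\Gamma\ge H^{1/4}\ge2$. By Eqs. (12) and (14), every test satisfies $|p(W_+)-p(W_-)|\le1/\Gamma\le1/2$.

Suppose an admissible test has $\omega>0$. Let $F(\theta)$ be the maximum of $|p(x)|$ over $x\in[0,\theta]^{2H}$. Eqs. (12) and (14) give $F(5/8)\ge\Gamma\omega\ge\omega$.

For $5/8\le\theta\le1-\Delta$, take a point attaining $F(\theta)$, and modify arms of the sign opposite to $p$ by setting their means to $\theta+\Delta$. Eqs. (4) and (14) give $F(\theta+\Delta)\ge\Gamma F(\theta)$. We can do this $\lfloor3/(8\Delta)\rfloor\ge1/(4\Delta)$ times, so

$$F(1)\ge H^{1/(16\Delta)}F(5/8).$$

On the other hand, Chebyshev's growth bound applied to $t\mapsto p(tx)$ gives $F(1)\le5^LF(5/8)$. Since $F(5/8)>0$,

$$L\ge\frac{\log H}{16\Delta\log5}>\frac{\log H}{30\Delta},$$

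a contradiction. Hence $\omega^*=0$. Lemma A.1 shows that $L$ is uninformative and that $R_{\rm rep}\ge KL/64$ for every $K$. ∎
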